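\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem,algpseudocode,algorithm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
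\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\gi}{\gamma_{\textnormal{inc}}}
\newcommand{\gd}{\gamma_{\textnormal{dec}}}
\newcommand{\flow}{f_{\textnormal{low}}}
\newcommand{\Lb}{\bar{L}}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Optimal Polling Sets and Condition-Free Complexity\\ for Direct Search under Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of feasible direct search depends on the size and quality of its polling sets. Roberts and Royer measure this quality through $\Lambda$-positive spanning sets. For polyhedra in $\R^n$ whose nearly active constraints are linearly independent, with condition number at most $\kappa$, they construct such sets with $\Lambda=\bigO(\kappa n)$. They deduce that $\bigO(\kappa^2n^3\epsilon^{-2})$ evaluations suffice to reach an $\epsilon$-critical point, and leave dependent constraints as an open problem.

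In this paper, we reduce $\Lambda$ to $\bigO(\kappa\sqrt n)$ and extend the construction to all polyhedra. We prove that this order is optimal, so that the dependence on $\kappa$ is inherent in the notion. We then remove that dependence by a different choice of $2n$ feasible directions, determined by the iterate and the stepsize alone. With these directions, the same algorithm, started at an interior point of any closed convex set, needs $\bigO(n^2\epsilon^{-2}+n^3\epsilon^{-1})$ evaluations, plus a start-up cost that is independent of $\epsilon$ and logarithmic in the initial distance to the boundary. The leading term is that of unconstrained direct search. No linear independence, condition number or gradient bound is involved.
\end{abstract}

\section{Introduction}

Direct-search methods minimize a function without derivatives by comparing its value at the current iterate with its values at finitely many nearby points~\cite{Dzahini}. For smooth unconstrained problems in $\R^n$, coordinate polling with a sufficient decrease test finds an $\epsilon$-critical point within $\bigO(n^2\epsilon^{-2})$ evaluations~\cite{Vicente}. No other positive spanning set gives a better order in that analysis~\cite{Dodangeh}.

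Constraints make the choice of polling directions harder. For linear inequalities, the classical choice is a set of generators of an approximate tangent cone~\cite{Abramson,Kolda,Lewis}. The resulting complexity bound depends on the number and geometry of the generators, and on a bound for the gradient. For bound constraints it is $\bigO(n^2\epsilon^{-2})$~\cite{Gratton}. Roberts and Royer~\cite{RR} recently introduced $\Lambda$-positive spanning sets ($\Lambda$-PSSs) and showed that such sets of size $p$ lead to $\bigO(p\Lambda^2\epsilon^{-2})$ evaluations. When the $q$ nearly active constraint normals form a matrix $A$ of full column rank, their main construction has
\begin{equation}\label{eq_old}
 p=2n,\qquad \Lambda=q\,\kappa(A)+\sqrt{n-q}.
\end{equation}
This gives $\bigO(\kappa^2n^3\epsilon^{-2})$ evaluations, where $\kappa$ bounds the condition numbers $\kappa(A)$. They ask for a provable construction without linear independence.

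Other recent approaches have a different scope. Jia, Lapucci and Mansueto~\cite{Jia} prove asymptotic convergence of a pattern search on smooth convex sets. Greenstein and Hallak~\cite{GH} use exact line searches along feasible directions, and bound directional derivatives in finite time under curvature assumptions on the boundary. Li, Condat and Richt\'arik~\cite{Li} treat convex objectives on the convex hull of a given list of points, with one evaluation per listed point at each iteration. Barrier and penalty techniques~\cite{Brilli,Kimiaei} replace the objective by a merit function. Model-based methods handle convex constraints with $\bigO(\epsilon^{-2})$ guarantees~\cite{Hough}, but compute their steps from function values. Our results and comparisons concern direct search.

In this paper, we improve on~\cite{RR} in two stages. First, we replace $q$ by $5\sqrt q$ in the first term of~\eqref{eq_old}, which saves a factor $n$ in the complexity bound. We also extend the construction to dependent constraints (Theorem~\ref{thm_pss}). Lower bounds show that little more can be expected from $\Lambda$-PSSs: the factor $\kappa$ cannot be avoided with subexponentially many directions, and dependent constraints can force exponentially many.

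Our main result, Theorem~\ref{thm_main}, overcomes both limits. For any closed convex set with a $\nu$-self-concordant barrier, we define $2n$ polling directions with which the algorithm of~\cite{RR}, otherwise unchanged, needs
\begin{equation}\label{eq_new}
 \bigO\left(n^2\epsilon^{-2}+n^2\nu\,\epsilon^{-1}+n^2\nu\log\left(2+\frac{n\nu}{\delta_0}\right)\right)
\end{equation}
evaluations. Here $\delta_0>0$ is the distance from the starting point to the boundary. One can always take $\nu\le n$, and the hidden constant involves no geometric property of the feasible set. To our knowledge, this is the first bound for direct search on general convex sets that is polynomial in $n$ and free of condition numbers, and it is new even for polyhedra. An interior start is necessary for such a bound (Example~\ref{ex_vertex}).

Several ingredients are borrowed. Steps are confined to Dikin ellipsoids~\cite{Dikin,NN}, as in gradient-based barrier methods for nonconvex problems~\cite{DS}. Sampling along the axes of such ellipsoids, possibly regularized, comes from bandit optimization~\cite{AHR,HL}. Tilting directions inward goes back to methods of feasible directions~\cite{Zoutendijk}, and is used without derivatives at smooth boundaries in~\cite{GH}. The difficulty specific to our setting is that the acceptance test sees only the objective. Iterates may therefore come so close to the boundary that a poll fails at a point far from critical. We allow such failures, and prove that the steps accepted afterwards must lead away from the boundary.

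Section~\ref{sec_back} recalls the algorithm and the known guarantee. Section~\ref{sec_pss} contains our upper and lower bounds for $\Lambda$-PSSs. Section~\ref{sec_int} introduces interior polling sets, whose complexity is analyzed in Section~\ref{sec_wcc}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(\bx,\alpha)$ for the closed ball, $\be_i$ for the coordinate vectors and $\be$ for the vector of ones. If $A$ has full column rank, then $A^\dagger=(A^TA)^{-1}A^T$ and $\kappa(A)=\|A\|\|A^\dagger\|$. If $M$ is positive definite, then $\|\bv\|_M=(\bv^TM\bv)^{1/2}$.

\section{Constrained problems and direct search}\label{sec_back}

We consider the problem $\min_{\bx\in\Omega}f(\bx)$ under the following assumption.

\begin{assumption}\label{ass_main}
The set $\Omega\subseteq\R^n$ is closed and convex, with nonempty interior. The function $f$ has an $L$-Lipschitz gradient and satisfies $f\ge\flow$ on $\Omega$.
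\end{assumption}

As in~\cite{Hough,RR}, a point $\bx\in\Omega$ is called $\epsilon$-critical if
\[
 \pi(\bx):=\max\{-\nabla f(\bx)^T\bv:\ \bx+\bv\in\Omega,\ \|\bv\|\le1\}\le\epsilon .
\]

\subsection{Direct-search algorithm}

All our results concern Algorithm~\ref{alg_ds}, which is~\cite[Algorithm 2]{RR}. If several directions pass the test, any one of them may be accepted. Thus opportunistic polling in any order and complete polling are both covered.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $\bx_0\in\Omega$, $0<\alpha_0\le\alpha_{\max}$, $\sigma>0$, $0<\gd<1<\gi$.
\For{$k=0,1,2,\ldots$}
\State Choose a finite set $\calD_k\subset\R^n$.
\If{some $\bd_k\in\calD_k$ has $\bx_k+\bd_k\in\Omega$ and $f(\bx_k+\bd_k)<f(\bx_k)-\frac\sigma2\alpha_k^2$}
\State $\bx_{k+1}=\bx_k+\bd_k$, \ $\alpha_{k+1}=\min\{\gi\alpha_k,\alpha_{\max}\}$ \Comment{successful}
\Else
\State $\bx_{k+1}=\bx_k$, \ $\alpha_{k+1}=\gd\alpha_k$ \Comment{unsuccessful}
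\EndIf
\EndFor
\end{algorithmic}
\caption{Feasible direct search with sufficient decrease.}\label{alg_ds}
\end{algorithm}

We set $\Lb:=L+\sigma$. In complexity bounds written with $\bigO(\cdot)$, we take $\epsilon\le1$, and the hidden constant depends only on $L$, $f(\bx_0)-\flow$ and the scalar inputs of the algorithm.

\subsection{$\Lambda$-positive spanning sets}

The following is~\cite[Definition 4.4]{RR}, together with the normalization $\|\bd_i\|\le\alpha$ satisfied by the constructions of that paper.

\begin{definition}
Let $\bx\in\Omega$, $\alpha>0$ and $V=\{\bv:\bx+\bv\in\Omega,\ \|\bv\|\le\alpha\}$. A set $\{\bd_1,\ldots,\bd_p\}\subset V$ is a \emph{$\Lambda$-PSS} for $B(\bx,\alpha)\cap\Omega$ if each $\bv\in V$ can be written as $\sum_ic_i\bd_i$ with $\bc\ge\bm0$ and $\sum_ic_i\le\Lambda$.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.7]{RR}}]\label{thm_RR}
Let Assumption~\ref{ass_main} hold with $\Omega$ polyhedral, and let $\Lambda\ge1$. If each $\calD_k$ is a $\Lambda$-PSS for $B(\bx_k,\alpha_k)\cap\Omega$ with at most $p$ vectors, then Algorithm~\ref{alg_ds} reaches an $\epsilon$-critical point within $\bigO(\Lambda^2\epsilon^{-2})$ iterations and $\bigO(p\Lambda^2\epsilon^{-2})$ evaluations.
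\end{theorem}

\section{Constructing a $\Lambda$-PSS with arbitrary linear constraints}\label{sec_pss}

In this section $\Omega=\{\bx:\ba_i^T\bx\le b_i,\ i=1,\ldots,m\}$, with $\ba_i\ne\bm0$. The \emph{nearly active} constraints at $\bx\in\Omega$ are indexed by
\[
 I(\bx,\alpha):=\{i: b_i-\ba_i^T\bx\le\alpha\|\ba_i\|\}.
\]
All other constraints hold throughout $B(\bx,\alpha)$.

\subsection{One-sided bound constraints}

The factor $q$ in~\eqref{eq_old} arises because each nearly active constraint is approached along its own shortened direction. We instead approach many constraints at once, which allows longer directions.

\begin{lemma}\label{lem_orthant}
Let $\bs\in\R^q$ be nonnegative and let $Y=\{\by\in\R^q:\by\ge-\bs,\ \|\by\|\le1\}$. There is a set $\calE\subset Y$ of at most $2q$ vectors such that each $\by\in Y$ is a nonnegative combination of $\calE$ with coefficient sum at most $5\sqrt q$.
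\end{lemma}
\begin{proof}
Call a set of $N$ indices a \emph{block} if $N\in\{1,2,4,\ldots\}$ and $s_i\ge N^{-1/2}$ for each of its indices. Remove disjoint blocks from $\{1,\ldots,q\}$ until the remaining set $R$ contains no block. Let $\bs_R$ be $\bs$ with the entries outside $R$ set to zero.

For each removed block, of size $N$, take an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$ (a normalized Sylvester--Hadamard matrix). Put its columns and their negatives in $\calE$, as vectors supported on the block. If $R\neq\emptyset$, add the vectors $\be_i$ for $i\in R$, and the vector $-\bs_R/\max\{1,\|\bs_R\|\}$. All these vectors lie in $Y$, and there are at most $2q$ of them.

For $1\le j\le|R|$, let $N$ be the power of two with $j/2<N\le j$. The $N$ largest entries indexed by $R$ do not form a block. Hence the $j$th largest is less than $N^{-1/2}\le\min\{1,\sqrt{2/j}\}$. It follows that $\|\bs_R\|\le\sqrt q$ and $\|\bs_R\|_1\le2\sqrt{2q}$.

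Given $\by\in Y$, write $\by=(\by+\bs_R)-\bs_R$. The Hadamard columns and the $\be_i$, $i\in R$, form an orthonormal basis. In this basis, the coordinates of $\by+\bs_R$ have $\ell_1$-norm at most $\sqrt q+\|\bs_R\|_1$, and those along the $\be_i$, $i\in R$, are nonnegative. The term $-\bs_R$ needs a coefficient of at most $\sqrt q$. The total is at most $(2+2\sqrt2)\sqrt q\le5\sqrt q$.
\end{proof}

\subsection{General linear inequality constraints}

We treat an independent subset of the constraints by the change of variables used in~\cite{RR}. The other constraints are then imposed on the convex hull of the directions, in the spirit of the double description method~\cite{Fukuda}. This second step does not increase $\Lambda$.

\begin{theorem}\label{thm_pss}
Let $\bx\in\Omega$ and $\alpha>0$. Choose any $J\subseteq I(\bx,\alpha)$ such that $A=[\ba_i]_{i\in J}$ has full column rank, and set $q=|J|$ and $\ell=|I(\bx,\alpha)|-q$. Then $B(\bx,\alpha)\cap\Omega$ has a $\Lambda$-PSS of $p$ vectors with
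\[
 \Lambda=5\sqrt q\,\kappa(A)+\sqrt{n-q},\qquad p\le\binom{2n+\ell+1}{\ell+1}-1 ,
\]
where $\Lambda=\sqrt n$ if $J=\emptyset$. In particular, $p\le2n$ when $\ell=0$.
\end{theorem}
\begin{proof}
Let $s_i=b_i-\ba_i^T\bx$ and $\bs=(s_i)_{i\in J}$, and put $V_J=\{\bv:A^T\bv\le\bs,\ \|\bv\|\le\alpha\}$. Set $\tau=\alpha/\|A^\dagger\|$ and let $\calE$ be given by Lemma~\ref{lem_orthant} for $\bs/\tau$. With $\bu_1,\ldots,\bu_{n-q}$ an orthonormal basis of $\ker A^T$, define
\[
 \calD_J=\{-\tau(A^\dagger)^T\by:\by\in\calE\}\cup\{\pm\alpha\bu_1,\ldots,\pm\alpha\bu_{n-q}\},
\]
omitting the first set if $q=0$. Since $A^T(A^\dagger)^T=I$, we have $\calD_J\subset V_J$, and $p_0:=|\calD_J|\le2n$.

Let $\bv\in V_J$. Then $\by=-A^T\bv/(\tau\kappa(A))$ satisfies $\|\by\|\le1$ and $\by\ge-\bs/\tau$. The projection of $\bv$ onto the range of $A$ is $-\kappa(A)\tau(A^\dagger)^T\by$, so it is a nonnegative combination of $\calD_J$ with coefficient sum at most $5\sqrt q\,\kappa(A)$. The projection onto $\ker A^T$ needs a sum of at most $\sqrt{n-q}$. Writing $D$ for the matrix whose columns form $\calD_J$, we obtain $\bv=D\bc$ with $\bc\ge\bm0$ and $\be^T\bc\le\Lambda$.

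Now consider the polytope
\[
 P=\{\bz\in\R^{p_0}:\ \bz\ge\bm0,\ \be^T\bz\le1,\ \ba_i^TD\bz\le s_i\ \text{ for } i\in I(\bx,\alpha)\setminus J\},
\]
and let $\calD$ be the image under $D$ of its nonzero vertices. The polytope has at most $\binom{p_0+\ell+1}{p_0}$ vertices, one of which is $\bm0$. This gives the bound on $p$. For $\bz\in P$, convexity gives $D\bz\in V_J$, and hence $\bx+D\bz\in B(\bx,\alpha)\cap\Omega$.

Finally, suppose that $\bx+\bv\in B(\bx,\alpha)\cap\Omega$, and write $\bv=D\bc$ as above. Since $\Lambda\ge1$ and $s_i\ge0$, we have $\bc/\Lambda\in P$. Therefore $\bv/\Lambda$ is a convex combination of $\calD\cup\{\bm0\}$, as required.
\end{proof}

Theorem~\ref{thm_pss} answers the question of~\cite{RR} on dependent constraints. Taking $J=I(\bx_k,\alpha_k)$ and applying Theorem~\ref{thm_RR} also improves the complexity bound of that paper under its own hypotheses.

\begin{corollary}\label{cor_pss}
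Let Assumption~\ref{ass_main} hold. Suppose that at every iteration the nearly active normals are linearly independent, with condition number at most $\kappa$. With the polling sets of Theorem~\ref{thm_pss}, Algorithm~\ref{alg_ds} reaches an $\epsilon$-critical point from any $\bx_0\in\Omega$ within $\bigO(\kappa^2n^2\epsilon^{-2})$ evaluations.
\end{corollary}

\subsection{Lower bounds}

We first show that the growth of $p$ with $\ell$ is unavoidable.

\begin{example}\label{ex_size}
For integers $h\ge2$ and $\ell\ge0$, let $\Omega$ be the cone of points $(\by_0,\ldots,\by_\ell,t)$ with $\by_j\in\R^{h-1}$, $\by_j\ge\bm0$ and $\be^T\by_j\le t$ for all $j$. Here $n=(\ell+1)(h-1)+1$, and $n+\ell$ constraints of rank $n$ are active at $\bm0$. The section $t=1$ is a product of $\ell+1$ simplices, so $\Omega$ has $h^{\ell+1}$ extreme rays. A $\Lambda$-PSS at $\bm0$ must contain a vector on each of them, whatever $\Lambda$ is. For comparison, Theorem~\ref{thm_pss} with $q=n$ uses at most $(e(2h+1))^{\ell+1}\le(7h)^{\ell+1}$ vectors.
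\end{example}

For independent constraints, both factors in $\kappa\sqrt n$ are needed.

\begin{theorem}\label{thm_lower}
Let $n\ge8$ be even and let $\kappa\ge1$. There is a cone $\Omega=\{\bv:A^T\bv\le\bm0\}$, where $A\in\R^{n\times n}$ has unit columns and $\kappa(A)=\kappa$, such that every $\Lambda$-PSS for $B(\bm0,\alpha)\cap\Omega$ with $p\le2^{n/8}$ vectors satisfies
\[
 \Lambda\ge\frac\kappa8\sqrt{\frac{n}{\log_2(8p/n)}} .
\]
Moreover, every such $\Lambda$-PSS, of any size $p$, satisfies $p\Lambda^2\ge\min\{\kappa^2n^2/192,\,2^{n/8}\}$.
\end{theorem}
\begin{proof}
By scaling, take $\alpha=1$. Let $k=n/2$ and $\Pi=I_k-\be\be^T/k$, and set
\[
 Q=\frac12\begin{bmatrix}\Pi&\Pi\\ \Pi&\Pi\end{bmatrix},\qquad W=I+(\kappa-1)Q,\qquad \Omega=\{W\by:\by\ge\bm0\}.
\]
The matrix $Q$ is an orthogonal projector with constant diagonal. Thus $\kappa(W)=\kappa$ and the columns of $W^{-1}$ have equal norms, so we may take $A$ to be a negative multiple of $W^{-1}$.

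Let $\{W\by_1,\ldots,W\by_p\}$ be a $\Lambda$-PSS, so that $\by_j\ge\bm0$ and $p\ge n$. Suppose that $p\le2^{n/8}$, and put $h=2\log_2(8p/n)\le k/2$. Call $\by_j$ \emph{sparse} if it has at most $h$ nonzero entries, and \emph{dense} otherwise. If $\by_j$ is sparse and $\bz\in\R^k$ is the sum of its two halves, then $\|\bz\|_1=\|\by_j\|_1$ and
\begin{equation}\label{eq_sparse}
 1\ge\|W\by_j\|^2\ge\kappa^2\|Q\by_j\|^2=\frac{\kappa^2}2\left(\|\bz\|^2-\frac{\|\bz\|_1^2}{k}\right)\ge\frac{\kappa^2}{4h}\|\by_j\|_1^2 .
\end{equation}

Form a random set $T$ by choosing one index from each pair $\{i,k+i\}$, uniformly and independently. A fixed set of $t>h$ indices lies in $T$ with probability at most $2^{-t}$, and $t2^{-t}\le2^{1-t/2}\le k/(2p)$. Hence the dense vectors supported in $T$ have expected total support size at most $k/2$. Fix a $T$ for which this total is at most $k/2$. Then some $T'\subseteq T$ with $|T'|\ge k/2$ avoids all these supports.

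Let $\by$ equal $k^{-1/2}$ on $T$ and zero elsewhere. As $Q\by=\bm0$, the vector $W\by=\by$ is a unit vector of $\Omega$. Thus $\by=\sum_jc_j\by_j$ with $\bc\ge\bm0$ and $\sum_jc_j\le\Lambda$. By nonnegativity, only vectors supported in $T$ appear, and only sparse ones contribute on $T'$. Summing the entries over $T'$ and using~\eqref{eq_sparse} gives $\sqrt k/2\le2\Lambda\sqrt h/\kappa$, which is the first claim.

The second claim follows from $u/\log_2(8u)\ge1/3$ for $u=p/n\ge1$ when $p\le2^{n/8}$, and from $\Lambda\ge1$ otherwise.
\end{proof}

For $p=2n$ and even $n\ge56$, the best $\Lambda$ for this cone therefore lies between $\kappa\sqrt n/16$ and $5\kappa\sqrt n$. Unless $\kappa$ is exponentially large, Corollary~\ref{cor_pss} is the best bound that Theorem~\ref{thm_RR} can give. To go further we must use polling sets of another kind.

\section{Interior polling sets}\label{sec_int}

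\subsection{Motivation: degenerate vertices}

At a degenerate vertex, the obstacle is not specific to $\Lambda$-PSSs.

\begin{example}\label{ex_vertex}
Let $k=n-1\ge1$, $\Omega=\{(\by,t)\in\R^k\times\R:|y_i|\le t/\sqrt k\ \text{for all } i,\ t\le1\}$ and $\bx_0=\bm0$. For $\bz\in\{-1,1\}^k$, let $f_{\bz}(\by,t)=t-2\bz^T\by/\sqrt k$. Then $f_{\bz}\ge-1$ on $\Omega$, and the unit vector $(\bz/\sqrt k,1)/\sqrt2$ shows that $\pi(\bx_0)\ge1/\sqrt2$.

Every feasible point has $\|\by\|\le t$. By Hoeffding's inequality, it satisfies $f_{\bz}(\by,t)<0$ for at most a fraction $e^{-k/8}$ of the vectors $\bz$. Consider any deterministic polling rule that depends on $f$ only through the outcomes of earlier decrease tests. Until the first success, its trial points do not depend on $\bz$. By the union bound, there is a $\bz$ for which Algorithm~\ref{alg_ds} needs at least $e^{(n-1)/8}$ evaluations to leave $\bx_0$.
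\end{example}

We therefore keep the iterates in the interior of $\Omega$, and use a barrier to shape the polling set. From now on, $\Omega$ need not be polyhedral.

\subsection{Self-concordant barriers}

\begin{assumption}\label{ass_barrier}
The function $\phi:\inte\Omega\to\R$ is a $\nu$-self-concordant barrier, with $\nu\ge1$. That is, $\phi$ is convex and $C^3$, tends to $+\infty$ at the boundary, and satisfies
\[
 |\nabla^3\phi(\bx)[\bv,\bv,\bv]|\le2\|\bv\|_{\bx}^3,\qquad |\nabla\phi(\bx)^T\bv|\le\sqrt\nu\,\|\bv\|_{\bx}
\]
for all $\bx\in\inte\Omega$ and $\bv\in\R^n$, where $\|\bv\|_{\bx}:=(\bv^T\nabla^2\phi(\bx)\bv)^{1/2}$. The Hessian may be singular.
\end{assumption}

For any $m$ linear inequalities, $\phi(\bx)=-\sum_i\log(b_i-\ba_i^T\bx)$ is such a barrier with $\nu=m$. In general, Assumption~\ref{ass_barrier} can always be met with $\nu\le n$. Indeed, if $\Omega$ contains no line, its universal barrier is $n$-self-concordant~\cite{LeeYue}. Otherwise one applies this result in the orthogonal complement of the lineality space, taking $\phi=0$ when $\Omega=\R^n$.

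We use three standard facts; see~\cite[Chapter 2]{NN} and~\cite[Sections 4.1--4.2]{Nesterov}. Let $\bx\in\inte\Omega$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} If $\|\bd\|_{\bx}<1$, then $\bx+\bd\in\inte\Omega$ and $(1-\|\bd\|_{\bx})\|\bv\|_{\bx}\le\|\bv\|_{\bx+\bd}\le\|\bv\|_{\bx}/(1-\|\bd\|_{\bx})$ for all $\bv$.
\item\label{B2} If $\bx+\bv\in\Omega$, then $\nabla\phi(\bx)^T\bv\le\nu$.
\item\label{B3} If $\bx+\bv\in\inte\Omega$, then $(\nabla\phi(\bx+\bv)-\nabla\phi(\bx))^T\bv\ge\|\bv\|_{\bx}^2/(1+\|\bv\|_{\bx})\ge\|\bv\|_{\bx}-1$.
\end{enumerate}

Writing $\bxi=\nabla\phi(\bx)$ and $H=\nabla^2\phi(\bx)$, we define
\begin{equation}\label{eq_lambda}
 |\bv|_{\bx}:=\|\bv\|_{\bx}+|\bxi^T\bv|,\qquad
 \lambda(\bx):=\inf\left\{\lambda>0:\ \bxi^T(H+\lambda^2I)^{-1}\bxi\le\tfrac14\right\}.
\end{equation}
Informally, $1/\lambda(\bx)$ is the largest length scale at which $\bx$ is well centered in $\Omega$. Clearly $\lambda(\bx)\le2\|\bxi\|$. By monotonicity and continuity, the inequality in~\eqref{eq_lambda} holds for all positive $\lambda\ge\lambda(\bx)$, with equality at $\lambda(\bx)$ if $\lambda(\bx)>0$.

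\begin{lemma}\label{lem_barrier}
Let Assumption~\ref{ass_barrier} hold, $\bx\in\inte\Omega$ and $\bxi=\nabla\phi(\bx)$.
\begin{enumerate}[label=(\alph*)]
\item If $\bx+\bv\in\Omega$, then $\bxi^T\bv+\frac12|\bv|_{\bx}\le3\nu$ and $|\bv|_{\bx}\le12\nu+2\lambda(\bx)\|\bv\|$.
\item If $\|\bd\|_{\bx}\le r\le\frac14$, then $\phi(\bx+\bd)\le\phi(\bx)+\bxi^T\bd+r^2$, and for all $\bv$,
\[
(1-3r)|\bv|_{\bx}\le|\bv|_{\bx+\bd}\le|\bv|_{\bx}/(1-3r).
\]
\item If $B(\bx,\delta)\subseteq\Omega$ with $\delta>0$, then $|\bv|_{\bx}\le4\nu\|\bv\|/\delta$ for all $\bv$, and $\phi(\bx)-\phi(\by)\le\nu\log(1+\|\by-\bx\|/\delta)$ for all $\by\in\inte\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply~\ref{B3} to $\bv/2$, and~\ref{B2} to $\bv/2$ at the point $\bx+\bv/2$. This gives
\begin{equation}\label{eq_key}
 \bxi^T\bv+\|\bv\|_{\bx}\le2\nu+2\le4\nu .
\end{equation}
The first claim follows from~\eqref{eq_key} and~\ref{B2}, since $\bxi^T\bv+\frac12|\bv|_{\bx}=\frac12(\bxi^T\bv+\|\bv\|_{\bx})+\max\{\bxi^T\bv,0\}$. Next, the Cauchy--Schwarz inequality for $H+\lambda^2I$, with $\lambda\downarrow\lambda(\bx)$, gives $2|\bxi^T\bv|\le\|\bv\|_{\bx}+\lambda(\bx)\|\bv\|$. Also $\|\bv\|_{\bx}\le4\nu+|\bxi^T\bv|$ by~\eqref{eq_key}. Hence $|\bxi^T\bv|\le4\nu+\lambda(\bx)\|\bv\|$ and $\|\bv\|_{\bx}\le8\nu+\lambda(\bx)\|\bv\|$. Adding these proves the second claim.

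(b) By~\ref{B1}, $\|\bd\|_{\bx+t\bd}^2\le2r^2$ for $t\in[0,1]$, so Taylor's theorem gives the first claim. Again by~\ref{B1},
\[
 |(\nabla\phi(\bx+\bd)-\bxi)^T\bv|\le\int_0^1\frac{r\|\bv\|_{\bx}}{(1-tr)^2}\,dt=\frac{r\|\bv\|_{\bx}}{1-r},
 \qquad
 \big|\|\bv\|_{\bx+\bd}-\|\bv\|_{\bx}\big|\le\frac{r\|\bv\|_{\bx}}{1-r}.
\]
Thus $|\bv|_{\bx+\bd}$ and $|\bv|_{\bx}$ differ by at most $3r|\bv|_{\bx}$.

(c) The first claim is~\eqref{eq_key} applied to $\pm\delta\bv/\|\bv\|$. For the second, let $\bu=(\by-\bx)/\|\by-\bx\|$ and $0\le t\le\|\by-\bx\|$. Since $\bx-\delta\bu\in\Omega$, fact~\ref{B2} at $\bx+t\bu$ gives $-\nabla\phi(\bx+t\bu)^T\bu\le\nu/(\delta+t)$. It remains to integrate in $t$.
\end{proof}

\subsection{Polling set construction}

We fix the parameters
\begin{equation}\label{eq_params}
 \eta:=\min\left\{\frac1{22},\frac{1-\gi^{-1}}3\right\},\qquad r:=\frac{\eta}{\sqrt n},\qquad \theta:=\frac{\gd^2}{50}.
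\end{equation}
The construction does not use $L$, $\nu$, $\epsilon$ or any value of $f$.

\begin{definition}\label{def_int}
Let $\bx\in\inte\Omega$ and $\alpha>0$. Write $\bxi=\nabla\phi(\bx)$, $H=\nabla^2\phi(\bx)$, $\lambda=\lambda(\bx)$, and set
\[
 \rho=\frac\alpha r,\qquad M=\frac{H}{r^2}+\frac{I}{\alpha^2}=\frac1{r^2}\left(H+\rho^{-2}I\right).
\]
The \emph{interior polling set} $\calD(\bx,\alpha)$ consists of the following $2n$ vectors.
\begin{enumerate}
\item \emph{Central case, $\rho\lambda\le1$.} Take an $M$-orthonormal basis $\bu_1,\ldots,\bu_n$ with $\bxi^T\bu_1=\cdots=\bxi^T\bu_n$, and let $\calD(\bx,\alpha)=\{\pm\bu_1,\ldots,\pm\bu_n\}$.
\item \emph{Boundary case, $\rho\lambda>1$.} Take a basis $\bu_1,\ldots,\bu_{n-1}$ of $\bxi^\perp$ that is both orthogonal and $M$-orthonormal. With $\bw=-4(H+\lambda^2I)^{-1}\bxi$, let
\[
 \calD(\bx,\alpha)=\left\{2r^2\bw\pm\tfrac12\bu_i:\ i=1,\ldots,n-1\right\}\cup\{2r^2\bw\}\cup\{-2\theta r^2\bw\}.
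\]
We call the last direction \emph{outward} and the other $2n-1$ directions \emph{inward}.
\end{enumerate}
\end{definition}

In the central case, one may take the columns of $M^{-1/2}Q$, where $Q$ is an orthogonal matrix with $Q^TM^{-1/2}\bxi$ parallel to $\be$. In the boundary case, one may take suitably scaled eigenvectors of the quadratic form $M$ restricted to $\bxi^\perp$. In that case equality holds in~\eqref{eq_lambda}, so $\bxi^T\bw=-1$ and $\|\bw\|_{\bx}^2+\lambda^2\|\bw\|^2=4$. Since $\rho^{-1}<\lambda$, we obtain
\begin{equation}\label{eq_w}
 \bxi^T\bw=-1,\qquad \|\bw\|\le2/\lambda,\qquad \|\bw\|_M\le2/r,\qquad |\bw|_{\bx}\le3 .
\end{equation}

\begin{lemma}\label{lem_steps}
Every $\bd\in\calD(\bx,\alpha)$ satisfies $\|\bd\|\le\alpha$, $\bx+\bd\in\inte\Omega$ and
\[
 \phi(\bx+\bd)\le\phi(\bx)+r^2/\eta,\qquad \gi^{-1}|\bv|_{\bx}\le|\bv|_{\bx+\bd}\le\gi|\bv|_{\bx}\quad\text{for all }\bv .
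\]
If $\bd$ is inward, then $\phi(\bx+\bd)\le\phi(\bx)-r^2$.
\end{lemma}
\begin{proof}
We have $\|\bd\|_M\le1$. In the boundary case this follows from $\|2r^2\bw\|_M\le4r\le\frac12$. Hence $\|\bd\|\le\alpha$ and $\|\bd\|_{\bx}\le r$. By~\ref{B1}, Lemma~\ref{lem_barrier}(b) and $1-3r\ge\gi^{-1}$, it only remains to bound $\bxi^T\bd$. In the central case, $\sum_i(\bxi^T\bu_i)^2=\bxi^TM^{-1}\bxi\le r^2/4$, so $|\bxi^T\bd|\le r/(2\sqrt n)=r^2/(2\eta)$. In the boundary case, $\bxi^T\bd$ equals $2\theta r^2$ for the outward direction and $-2r^2$ for the inward ones.
\end{proof}

\section{Complexity of direct search using interior polling sets}\label{sec_wcc}

Throughout this section, Assumptions~\ref{ass_main} and~\ref{ass_barrier} hold, together with the following one.

\begin{assumption}\label{ass_poll}
There is $\delta_0>0$ with $B(\bx_0,\delta_0)\subseteq\Omega$, and $\calD_k=\calD(\bx_k,\alpha_k)$ for all $k$.
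\end{assumption}

By Lemma~\ref{lem_steps}, all iterates and trial points lie in $\inte\Omega$. We write
\[
 \bg_k=\nabla f(\bx_k),\qquad \lambda_k=\lambda(\bx_k),\qquad \rho_k=\alpha_k/r,\qquad \chi_k=\Lb(\rho_k+\nu\rho_k^2).
\]

\subsection{Unsuccessful iterations}

In the usual analysis, a failed poll proves approximate criticality. Here there is a second possible outcome, in which we only learn that the gradient is small in a local norm.

\begin{lemma}\label{lem_fail}
If iteration $k$ is unsuccessful, then at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\pi(\bx_k)\le\chi_k/\theta$;
\item $\rho_k\lambda_k>1$, and $\displaystyle|\bg_k^T\bv|\le\frac{\Lb\rho_k}{11\theta}\|\bv\|+3\sigma\rho_k^2|\bv|_{\bx_k}$ for all $\bv\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $k$. Since the poll fails and $\nabla f$ is Lipschitz,
\begin{equation}\label{eq_fail}
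 -\bg^T\bd\le\frac\sigma2\alpha^2+\frac L2\|\bd\|^2\qquad\text{for all }\bd\in\calD(\bx,\alpha).
\end{equation}
We will use $\alpha=r\rho$, $r\sqrt n=\eta$ and $r\|\bv\|_M\le\|\bv\|/\rho+\|\bv\|_{\bx}$.

In the central case, \eqref{eq_fail} gives $|\bg^T\bu_i|\le\Lb\alpha^2/2$ for all $i$. Therefore
\[
 |\bg^T\bv|\le\tfrac12\Lb\alpha^2\sqrt n\,\|\bv\|_M\le\tfrac12\eta\Lb\left(\rho\|\bv\|+\rho^2|\bv|_{\bx}\right).
\]
Lemma~\ref{lem_barrier}(a) and $\rho\lambda\le1$ then give $\pi(\bx)\le\frac12\eta\Lb(3\rho+12\nu\rho^2)\le\chi$, so (i) holds.

Consider now the boundary case, and define
\[
 t:=\bg^T\bw,\qquad \mu:=\sigma\rho^2+L\rho/\lambda\le\Lb\rho^2 .
\]
From~\eqref{eq_w}, $32r^2\le1$ and $1/\lambda<\rho$, we get $\sigma\alpha^2+2L\|2r^2\bw\|^2\le r^2\mu$. Applying~\eqref{eq_fail} to $2r^2\bw$ and $-2\theta r^2\bw$ therefore yields
\begin{equation}\label{eq_t}
 -\mu/4\le t\le\mu/(4\theta).
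\end{equation}
For $\bd=2r^2\bw\pm\frac12\bu_i$ we have $\|\bd\|^2\le2\|2r^2\bw\|^2+\frac12\|\bu_i\|^2$. Since $\|\bu_i\|\le\alpha$, inequality~\eqref{eq_fail} yields
\begin{equation}\label{eq_u}
 |\bg^T\bu_i|\le r^2(4t+\mu)+\tfrac12L\alpha\|\bu_i\|,\qquad i=1,\ldots,n-1 .
\end{equation}

Given $\bv\in\R^n$, let $\bz=\bv+(\bxi^T\bv)\bw$. Then $\bz\in\bxi^\perp$ and $\bg^T\bz=(\bg+t\bxi)^T\bv$. Write $\bz=\sum_ic_i\bu_i$. The $\bu_i$ are orthogonal for both inner products, so by Cauchy--Schwarz and~\eqref{eq_w},
\[
 \sum_i|c_i|\le\sqrt n\|\bz\|_M\le\frac{\sqrt n}r\left(\frac{\|\bv\|}\rho+2|\bv|_{\bx}\right),\qquad
 \sum_i|c_i|\|\bu_i\|\le\sqrt n\|\bz\|\le\sqrt n\left(\|\bv\|+\frac{2|\bv|_{\bx}}\lambda\right).
\]
We combine these bounds with~\eqref{eq_u}, noting that $4t+\mu\ge0$ and $L\rho/\lambda\le\mu$:
\begin{align}
 |(\bg+t\bxi)^T\bv|&\le\eta\left(\frac{4t+\mu}\rho+\frac{L\rho}2\right)\|\bv\|+\eta(8t+3\mu)|\bv|_{\bx}\notag\\
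 &\le\frac{\Lb\rho}{11\theta}\|\bv\|+\frac12\max\{t,\mu\}\,|\bv|_{\bx}.\label{eq_res}
\end{align}
The second line uses~\eqref{eq_t}, $\mu\le\Lb\rho^2$, $\theta^{-1}+\frac32\le2\theta^{-1}$ and $\eta\le\frac1{22}$.

Suppose first that $t\ge\mu$. If $\bx+\bv\in\Omega$ and $\|\bv\|\le1$, then~\eqref{eq_res}, Lemma~\ref{lem_barrier}(a) and~\eqref{eq_t} give
\[
 -\bg^T\bv\le\frac{\Lb\rho}{11\theta}+t\left(\bxi^T\bv+\tfrac12|\bv|_{\bx}\right)\le\frac{\Lb\rho}{11\theta}+\frac{3\nu\mu}{4\theta}\le\frac\chi\theta ,
\]
so (i) holds.

Suppose finally that $t<\mu$. Then $|t|\le\mu$, and~\eqref{eq_res} implies
\[
 |\bg^T\bv|\le\frac{\Lb\rho}{11\theta}\|\bv\|+\frac32\mu|\bv|_{\bx}\qquad\text{for all }\bv .
\]
If $\sigma\rho\lambda\ge L$, then $\mu\le2\sigma\rho^2$ and (ii) holds. Otherwise $\mu\lambda\le2L\rho$. Lemma~\ref{lem_barrier}(a) and $\theta^{-1}\ge50$ then give
\[
 \pi(\bx)\le\frac{\Lb\rho}{11\theta}+18\nu\Lb\rho^2+6L\rho\le\frac\chi\theta ,
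\]
so (i) holds.
\end{proof}

\subsection{Iterations with a small stepsize}

The coefficient of $|\bv|_{\bx_k}$ in (ii) involves neither $L$ nor $\theta$. This is what prevents the short outward direction from being accepted after such a failure. The estimate also survives any number of subsequent successes, because the squared stepsize grows faster than the local norm can change.

For $\epsilon>0$, define
\begin{equation}\label{eq_aeps}
 \alpha_\epsilon:=\min\left\{\alpha_0,\ \frac{\eta\theta^2\epsilon}{2\Lb\sqrt n},\ \eta\theta\sqrt{\frac{\epsilon}{2\Lb n\nu}}\right\},
\end{equation}
so that $\alpha_k<\alpha_\epsilon$ implies $\chi_k\le\theta^2\epsilon$.

\begin{lemma}\label{lem_small}
Suppose that $\pi(\bx_i)>\epsilon$ for all $i\le k$, and that $\alpha_k<\alpha_\epsilon$. Then $\rho_k\lambda_k>1$. If, in addition, iteration $k$ is successful, then the accepted direction is inward.
\end{lemma}
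\begin{proof}
Since $\alpha_k<\alpha_0$, there is a last unsuccessful iteration $j<k$. The $N=k-j-1$ iterations between $j$ and $k$ are successful. None of them reaches the cap, because $\alpha_k<\alpha_{\max}$. Hence
\[
 \rho_k=\gd\gi^N\rho_j,\qquad \|\bx_k-\bx_j\|\le\sum_{i=j+1}^{k-1}\alpha_i\le\frac{r\rho_k}{\gi-1}\le\frac{\rho_k}3 .
\]
In particular $\chi_j\le\chi_k/\gd^2\le\theta\epsilon<\theta\pi(\bx_j)$, so Lemma~\ref{lem_fail}(ii) holds at iteration $j$. By Lemma~\ref{lem_steps}, $|\bv|_{\bx_j}\le\gi^N|\bv|_{\bx_k}$, and so $\rho_j^2|\bv|_{\bx_j}\le\gd^{-2}\rho_k^2|\bv|_{\bx_k}$. Together with $\|\bg_k-\bg_j\|\le L\rho_k/3$, this gives
\begin{equation}\label{eq_carry}
 |\bg_k^T\bv|\le\frac{\Lb\rho_k}{\theta\gd}\|\bv\|+\frac{3\sigma\rho_k^2}{\gd^2}|\bv|_{\bx_k}\qquad\text{for all }\bv .
\end{equation}

We now drop the index $k$. By~\eqref{eq_carry} and Lemma~\ref{lem_barrier}(a),
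\[
 \frac{\chi}{\theta^2}\le\epsilon<\pi(\bx)\le\frac{\Lb\rho}{\theta\gd}+\frac{36\nu\sigma\rho^2}{\gd^2}+\frac{6\sigma\rho^2\lambda}{\gd^2}.
\]
As $\theta=\gd^2/50$, the first two terms on the right sum to at most $\chi/(2\theta^2)$. The third therefore exceeds $\Lb\rho/(2\theta^2)$, which implies
\begin{equation}\label{eq_jam}
 \sigma\rho\lambda>4\Lb/\theta .
\end{equation}
In particular $\rho\lambda>1$, so we are in the boundary case.

Take $\bv=\bw$ in~\eqref{eq_carry}. Using~\eqref{eq_w} and~\eqref{eq_jam}, we get
\[
 |\bg^T\bw|\le\frac{2\Lb\rho}{\theta\gd\lambda}+\frac{9\sigma\rho^2}{\gd^2}\le\frac{10\sigma\rho^2}{\gd^2}.
\]
The outward direction $\bd=-2\theta r^2\bw$ thus satisfies $|\bg^T\bd|\le\frac25\sigma\alpha^2$. By~\eqref{eq_w} and~\eqref{eq_jam} again,
\[
 \frac L2\|\bd\|^2\le8\theta^2r^2\,\frac{L\alpha^2}{(\rho\lambda)^2}\le8\theta^2r^2\sigma\alpha^2\le\frac{\sigma\alpha^2}{10}.
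\]
Hence $f(\bx+\bd)\ge f(\bx)-\frac\sigma2\alpha^2$, and the outward direction cannot be accepted.
\end{proof}

\subsection{Worst-case complexity}

Until an $\epsilon$-critical point is found, each success decreases either $f$ or $\phi$ by a fixed amount. This leads to our main result.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{ass_main}, \ref{ass_barrier} and~\ref{ass_poll} hold, let $\epsilon>0$, and define $\alpha_\epsilon$ by~\eqref{eq_aeps}. Then Algorithm~\ref{alg_ds} reaches an iterate with $\pi(\bx_k)\le\epsilon$ after at most
\begin{equation}\label{eq_main}
 C\left[\frac{f(\bx_0)-\flow}{\sigma}\max\left\{\frac{n\Lb^2}{\epsilon^2},\frac{n\nu\Lb}{\epsilon},\frac1{\alpha_0^2}\right\}
 +n\nu\log\left(2+\frac{n\nu\alpha_{\max}}{\delta_0}\right)+\log\frac{\alpha_0}{\alpha_\epsilon}\right]
\end{equation}
iterations, where $C$ depends only on $\gd$ and $\gi$. Each iteration evaluates $f$ at no more than $2n$ trial points, all of them in $\inte\Omega$.
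\end{theorem}
\begin{proof}
Suppose that $\pi(\bx_k)>\epsilon$ for $k=0,\ldots,K-1$. Split these iterations into the successful ones $\calS$ and the unsuccessful ones $\calU$. Let $\calS_1=\{k\in\calS:\alpha_k\ge\alpha_\epsilon\}$ and $\calS_2=\calS\setminus\calS_1$. Since $f(\bx_k)$ never increases, the decrease test gives
\begin{equation}\label{eq_S1}
 |\calS_1|\le\frac{2(f(\bx_0)-\flow)}{\sigma\alpha_\epsilon^2}.
\end{equation}

By Lemmas~\ref{lem_steps} and~\ref{lem_small}, each iteration in $\calS_2$ lowers $\phi$ by at least $r^2$, while each iteration in $\calS_1$ raises it by at most $r^2/\eta$. As $\|\bx_K-\bx_0\|\le|\calS|\alpha_{\max}$, Lemma~\ref{lem_barrier}(c) gives
\[
 |\calS_2|-\frac{|\calS_1|}\eta\le\frac{\phi(\bx_0)-\phi(\bx_K)}{r^2}\le\beta\log(1+a|\calS|),\qquad
 \beta:=\frac{\nu}{r^2}=\frac{n\nu}{\eta^2},\quad a:=\frac{\alpha_{\max}}{\delta_0}.
\]
Since $1+a|\calS|\le(1+2a\beta)(1+|\calS|/(2\beta))$, the right-hand side is at most $\beta\log(1+2a\beta)+|\calS|/2$. Therefore
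\begin{equation}\label{eq_S}
 |\calS|\le2(1+\eta^{-1})|\calS_1|+2\beta\log(1+2a\beta).
\end{equation}

It remains to bound $|\calU|$. Suppose that $\calU\ne\emptyset$ and let $j=\max\calU$. Lemmas~\ref{lem_barrier}(c) and~\ref{lem_steps} give
\[
 \lambda_j\le2\|\nabla\phi(\bx_j)\|\le2\max_{\|\bv\|=1}|\bv|_{\bx_j}\le8\nu\gi^{|\calS|}/\delta_0 .
\]
By Lemma~\ref{lem_small}, either $\alpha_j\ge\alpha_\epsilon$ or $\alpha_j\lambda_j>r$. In both cases,
\[
 \gi^{-|\calS|}\min\left\{\alpha_\epsilon,\frac{r\delta_0}{8\nu}\right\}\le\alpha_j\le\alpha_0\gi^{|\calS|}\gd^{|\calU|-1}.
\]
Taking logarithms and using $8\nu\alpha_0/(r\delta_0)\le2a\beta$, we obtain
\begin{equation}\label{eq_U}
 |\calU|\le1+\frac{2|\calS|\log\gi+\log(\alpha_0/\alpha_\epsilon)+\log(1+2a\beta)}{\log(1/\gd)}.
\end{equation}
Finally, $K=|\calS|+|\calU|$, and $\eta$ and $\theta$ depend only on $\gd$ and $\gi$. Combining~\eqref{eq_S1}--\eqref{eq_U} with~\eqref{eq_aeps} bounds $K$ by~\eqref{eq_main}.
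\end{proof}

Multiplying~\eqref{eq_main} by $2n$ gives the evaluation bound~\eqref{eq_new}. The two barriers mentioned after Assumption~\ref{ass_barrier} yield the following special cases.

\begin{corollary}
Let Assumption~\ref{ass_main} hold and let $B(\bx_0,\delta_0)\subseteq\Omega$ with $\delta_0>0$. With interior polling sets based on the universal barrier, Algorithm~\ref{alg_ds} reaches an $\epsilon$-critical point within
\[
 \bigO\left(n^2\epsilon^{-2}+n^3\epsilon^{-1}+n^3\log(2+n/\delta_0)\right)
\]
evaluations. If $\Omega$ is given by $m$ linear inequalities, independent or not, the logarithmic barrier gives
\[
 \bigO\left(n^2\epsilon^{-2}+mn^2\epsilon^{-1}+mn^2\log(2+mn/\delta_0)\right).
\]
\end{corollary}

Compared with the $\bigO(\kappa^2n^3\epsilon^{-2})$ bound of~\cite{RR}, the leading term is smaller by a factor $\kappa^2n$, and neither polyhedrality nor linear independence is assumed. If the given starting point $\bar{\bx}$ lies on the boundary and $B(\bz,\delta)\subseteq\Omega$, one can start from $(1-\tau)\bar{\bx}+\tau\bz$ with $\tau\in(0,1]$. Then $\delta_0=\tau\delta$ is admissible, so a small $\tau$ costs only a logarithmic term. Example~\ref{ex_vertex} shows that such a move cannot be dispensed with.

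These bounds count evaluations of $f$ only. With the logarithmic barrier, building a polling set requires standard linear algebra and the solution of one monotone scalar equation. The universal barrier is in general expensive to evaluate, but the theorem applies equally to any explicit self-concordant barrier.

\section{Conclusion}

We have determined the optimal order $\kappa\sqrt n$ of $\Lambda$ for polling sets of $2n$ directions under independent linear constraints, and constructed $\Lambda$-PSSs for all polyhedra. The dependence on conditioning and degeneracy is unavoidable for $\Lambda$-PSSs, but it is avoidable for direct search. From an interior start, interior polling sets recover the unconstrained leading term $n^2\epsilon^{-2}$ on every closed convex set, with the usual decrease test on the objective alone.

The constants in~\eqref{eq_params} were chosen to keep the proofs short, and make $C$ large. We have not tested the method numerically. We also do not know whether the term $n^2\nu\epsilon^{-1}$ is necessary, or whether polling a random subset of the directions, as in~\cite{Gratton}, can make the leading term linear in $n$.

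\end{document}
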